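\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\rb}{\overline{\rho}}
\newcommand{\rt}{\widetilde{\rho}}
\newcommand{\ws}{w^\star}

\title{Federated Learning Aggregation:\\ A Short Proof of the Convergence Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Federated Learning, a server may aggregate the clients' models with weights that differ from those of the global loss. Ben Mansour, Carenini, Duplessis and Naccache bound the progress of one step of such a method in terms of its weighting skew. Their proof uses two lemmas and seven auxiliary terms. We give a self-contained proof that consists of four elementary inequalities. Smoothness and strong convexity are both applied at the client's own iterate, so the client's loss at that iterate cancels and never has to be estimated. The resulting bound is also stronger: the coefficient of the skew rises from $3/8$ to $1$, the constant $32$ falls to $1$, and two error terms disappear. We make explicit the conventions on which the original proof relies, and show by examples that the printed statement needs them.
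\end{abstract}

\section{Introduction}

Federated Learning (FL) trains a common model on data that stay with their owners. The server sees only locally trained models, and it has to decide how much each of them should count. Favoring clients with a large loss can speed up training, but it can also move the point to which training converges. The main theorem of \citet{BCDN} measures both effects in one inequality. This paper gives a short proof of that inequality.

\paragraph{Federated learning protocol}
Training proceeds in rounds. The server sends its model to the clients $i\in I=\{1,\dots,N\}$, each client performs $E$ steps of stochastic gradient descent (SGD) on its own loss, and the server forms a convex combination of the results. An \emph{aggregation strategy} is a rule for choosing the coefficients of this combination.

\paragraph{Model aggregation}
In 2017, \citet{McMahan} introduced FedAvg, whose coefficients are proportional to the sizes of the local datasets. For smooth strongly convex losses, \citet{Stich} analyzed the case of identical data and \citet{Li} that of heterogeneous data. \citet{Qu} later removed the heterogeneity term from the latter bound. These results concern unbiased aggregation. In 2020, \citet{Cho} introduced the skew in order to treat biased client selection. In 2022, \citet{BCDN} carried that proof over to general coefficients, and their theorem reappears with the same two lemmas in \citet{BCD}. In 2025, \citet{Javani} obtained a bound of similar shape for random weights. The argument of Cho et al., as adapted by Ben Mansour et al., is the simplest earlier proof of the theorem that we know.

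\paragraph{Our contribution}
The gradients are computed at the local models, whereas the skew is evaluated at their average. The earlier proof first passes to the losses at the local models and then returns to the losses at the average. Each passage costs an application of Young's inequality and leaves a squared gradient norm. A third such norm comes from splitting the stochastic gradient into mean and noise. All three are converted into loss gaps and absorbed by the descent term.

We avoid creating these terms. Subtracting the strong convexity inequality from the smoothness inequality leads directly to the loss at the average, and the stochastic gradient is kept whole. Nothing is then left to absorb. The complete proof is Appendix~\ref{app:main}, and it depends on no lemma or outside result.

The individual tools are known. The subtraction underlies the shifted-point oracle of \citet{DGN} and the perturbed strong convexity lemma of \citet{Scaffold}, and it is common in analyses of local SGD \citep[e.g.][]{Mukherjee}. Keeping the stochastic gradient whole is standard for subgradient methods \citep[e.g.][]{LSB}. Our estimate of the client drift is that of \citet{Stich}, and the use of the skew is that of \citet{Cho}. What we add is the observation that these steps alone prove the theorem, with better constants.

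\section{Analysis of aggregation algorithms}

We fix the setting and then state the results. Their proofs are in Appendix~\ref{app:proofs}.

\subsection{Framework of the analysis}\label{sec:framework}

Client $i$ has a differentiable loss $F_i:\mathbb{R}^d\to\mathbb{R}$. The global loss is $F=\sum_i p_iF_i$, where $p$ is a probability vector. The initial model $w_0$ and the learning rates $\eta_t>0$ are deterministic.

Step $t$ belongs to the round that begins at $t_0:=E\lfloor t/E\rfloor$. At time $t_0$ all clients hold the same model, and the server chooses a probability vector of coefficients, which may depend on the past. We denote this vector by $(\alpha_t^i)_{i\in I}$ at every step $t$ of the round. If $g_t^i$ is the stochastic gradient of client $i$ at its model $w_t^i$, then
\[
w_{t+1}^i:=
\begin{cases}
w_t^i-\eta_tg_t^i & \text{if } t+1\not\equiv0 \pmod E,\\[2pt]
\sum_j\alpha_t^j\,(w_t^j-\eta_tg_t^j) & \text{if } t+1\equiv0\pmod E.
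\end{cases}
\]
The averaged model, which equals the server's model at the start of each round, satisfies
\begin{equation}\label{eq:avg}
w_t:=\sum_i\alpha_t^iw_t^i,\qquad w_{t+1}=w_t-\eta_t\sum_i\alpha_t^ig_t^i .
\end{equation}
We write $\EE_t$ for the expectation conditional on everything that precedes the draw of the mini-batches of step $t$.

\subsection{Assumptions of the analysis}

Let $0<\mu\le L$.

\begin{assumption}[$L$-smoothness]\label{as:L}
For all $i,v,w$: $F_i(v)\le F_i(w)+\ip{\nabla F_i(w)}{v-w}+\frac L2\nm{v-w}^2$.
\end{assumption}

\begin{assumption}[$\mu$-convexity]\label{as:mu}
For all $i,v,w$: $F_i(v)\ge F_i(w)+\ip{\nabla F_i(w)}{v-w}+\frac\mu2\nm{v-w}^2$.
\end{assumption}

\begin{assumption}[Stochastic gradients]\label{as:G}
For all $i,t$: $\EE_t\,g_t^i=\nabla F_i(w_t^i)$ and $\EE_t\nm{g_t^i}^2\le G^2$.
\end{assumption}

\begin{assumption}[Learning rate]\label{as:eta}
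The sum $S_t:=\sum_{s=t_0}^{t-1}\eta_s$ satisfies $LS_t^2\le(E-1)^2\eta_t$.
\end{assumption}

\begin{remark}
The original proof uses all of this and more. It invokes unbiasedness for its term $A_2$. For its term $A_6$ and its Lemma~2, respectively, it uses
\begin{equation}\label{eq:steps}
\eta_t\le\frac1{4L}\qquad\text{and}\qquad\eta_s\le2\eta_t\quad(t_0\le s\le t).
\end{equation}
These conditions give $S_t\le2(E-1)\eta_t$ and hence Assumption~\ref{as:eta}. It also assumes a bound $\sigma^2$ on the variance of $g_t^i$, which we do not need.
\end{remark}

\subsection{Preliminaries}

Let $\ws$ be the minimizer of $F$, and put
\[
F^\star:=F(\ws),\qquad F_i^\star:=\min F_i,\qquad
\Gamma:=F^\star-\sum_ip_iF_i^\star\ge0,\qquad \Delta_t:=\EE\nm{w_t-\ws}^2 .
\]
The iterates are square integrable and the losses grow at most quadratically, so all expectations below are finite. The \emph{weighting skew} is
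\[
\rho(t,w):=\frac{\sum_i\alpha_t^i\,(F_i(w)-F_i^\star)}{F(w)-F^\star+\Gamma}.
\]
It enters through two constants $\rb\ge0$ and $\rt$ such that, almost surely,
\begin{equation}\label{eq:skew}
\rho(t,w_t)\ge\rb\qquad\text{and}\qquad\rho(t,\ws)\le\rt .
\end{equation}
We read these inequalities with the denominators cleared, which includes the case $\Gamma=0$.

\subsection{Main theorem and corollary}

\begin{theorem}\label{thm:main}
Under Assumptions \ref{as:L}--\ref{as:eta}, at every step $t$ at which \eqref{eq:skew} holds,
\begin{equation}\label{eq:new}
\Delta_{t+1}\le\bigl(1-\eta_t\mu(1+\rb)\bigr)\Delta_t+\eta_t^2E^2G^2+2\eta_t\Gamma(\rt-\rb).
\end{equation}
In particular, the inequality of \citet[Theorem~1]{BCDN} holds:
\begin{equation}\label{eq:old}
\Delta_{t+1}\le\Bigl(1-\eta_t\mu\bigl(1+\tfrac38\rb\bigr)\Bigr)\Delta_t
+\eta_t^2\bigl(32E^2G^2+6\rb L\Gamma+\sigma^2\bigr)+2\eta_t\Gamma(\rt-\rb).
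\end{equation}
\end{theorem}

Their Corollary~1 follows as well, with a smaller first term.

\begin{corollary}\label{cor:rate}
Let Assumptions \ref{as:L}--\ref{as:G} hold, let $\eta_t=\frac1{\mu(t+\gamma)}$ with $\gamma=\frac{4L}\mu$, and let \eqref{eq:skew} hold for all $t\ge0$ with $\rb>0$. Then, for every $T\ge0$,
\[
\EE F(w_T)-F^\star\le\frac1{T+\gamma}\left[\frac{4LE^2G^2}{3\mu^2\rb}+\frac{L\gamma\nm{w_0-\ws}^2}2\right]
+\frac{8L\Gamma}{3\mu}\left(\frac{\rt}{\rb}-1\right).
\]
\end{corollary}

\begin{remark}\label{rem:reading}
The proof in \citet{BCDN} uses \eqref{eq:avg} and \eqref{eq:skew} at the step under consideration, and it treats the coefficients as fixed when taking expectations. We have followed that proof, and we index rounds as in their Algorithm~1. Two of their printed definitions differ from what their proof uses.
\begin{enumerate}
\item[(i)] Between communications, $w_t$ is defined there with the coefficients $p_i$. With that definition \eqref{eq:old} is false (Example~\ref{ex:p}). The choice has no effect on the algorithm itself.
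\item[(ii)] The constant $\rb$ is defined there as a minimum over communication times only. With that definition \eqref{eq:old} can fail inside a round if its contraction factor is very negative (Example~\ref{ex:rho}).
\end{enumerate}
The original proof gives no justification for \eqref{eq:skew} inside a round when $\rb$ is defined as in (ii). A small variation of our argument covers that definition too.
\end{remark}

\begin{proposition}\label{prop:comm}
Let Assumptions \ref{as:L}--\ref{as:G} and \eqref{eq:steps} hold, and assume \eqref{eq:skew} only at multiples of $E$. Then \eqref{eq:old} holds at every step with $\eta_t\mu\rb\le12$. This includes every step at which the factor of $\Delta_t$ in \eqref{eq:old} is nonnegative.
\end{proposition}

\subsection{Algorithmic consequences}

The trade-off found by \citet{Cho} and \citet{BCDN} remains: a larger $\rb$ improves the vanishing term, and the ratio $\rt/\rb$ controls the residual error. However, the summand $8L^2\Gamma/\mu^2$ in their vanishing term, which no strategy could reduce, is absent from Corollary~\ref{cor:rate}. It was a by-product of the proof. For FedAvg we have $\rb=\rt=1$, and $\Gamma$ leaves the bound altogether, in agreement with \citet{Qu}.

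\section{Conclusion and discussion}

\paragraph{Contribution}
The weighting-skew theorem follows from the four inequalities \eqref{eq:a}--\eqref{eq:d}. The proof does without the lemma $\nm{\nabla F_i}^2\le2L(F_i-F_i^\star)$, Young's inequality, the decomposition into mean and noise, and the pairwise comparison of clients. It also accounts for the old constants: $\frac38$ is the value at $\eta_t=\frac1{4L}$ of the factor $(1-2L\eta_t)(1-L\eta_t)$ left by absorbing gradient norms, and the same factor produces $6\rb L\Gamma$.

\paragraph{Limitation}
Like the original theorem, ours requires strong convexity and bounded second moments along the run. It does not cover coefficients that depend on the mini-batches of the current round. It also does not show the linear speedup in $N$ that is known for FedAvg.

\paragraph{Further work}
It would be useful to have an equally short argument when the gradients are bounded only at $\ws$, and when the server chooses its coefficients after seeing the local models.

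\appendix

\section{Complete proofs}\label{app:proofs}

\subsection{Proof of the main result (Theorem \ref{thm:main})}\label{app:main}

Write $\eta=\eta_t$ and $\alpha_i=\alpha_t^i$. Expand $\nm{w_{t+1}-\ws}^2$ using \eqref{eq:avg}. Since $\nm{\sum_i\alpha_ig_t^i}^2\le\sum_i\alpha_i\nm{g_t^i}^2$, Assumption~\ref{as:G} gives
\begin{equation}\label{eq:a}
\Delta_{t+1}\le\Delta_t-2\eta\,\EE\sum_i\alpha_i\ip{\nabla F_i(w_t^i)}{w_t-\ws}+\eta^2G^2 .
\end{equation}
Subtract Assumption~\ref{as:mu} at $(v,w)=(\ws,w_t^i)$ from Assumption~\ref{as:L} at $(v,w)=(w_t,w_t^i)$. The value $F_i(w_t^i)$ cancels, leaving
\begin{equation}\label{eq:b}
\ip{\nabla F_i(w_t^i)}{w_t-\ws}\ge\bigl(F_i(w_t)-F_i(\ws)\bigr)+\frac\mu2\nm{w_t^i-\ws}^2-\frac L2\nm{w_t^i-w_t}^2 .
\end{equation}
We average the three terms on the right with the weights $\alpha_i$. For the first, \eqref{eq:skew} and the $\mu$-convexity of $F$ give
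\begin{equation}\label{eq:c}
\sum_i\alpha_i\bigl(F_i(w_t)-F_i(\ws)\bigr)\ge\rb\,\bigl(F(w_t)-F^\star+\Gamma\bigr)-\rt\,\Gamma
\ge\frac{\mu\rb}2\nm{w_t-\ws}^2-\Gamma(\rt-\rb).
\end{equation}
The second averages to at least $\frac\mu2\nm{w_t-\ws}^2$, by Jensen's inequality. For the third, the mean $w_t$ minimizes $v\mapsto\sum_i\alpha_i\nm{w_t^i-v}^2$, so
\begin{equation}\label{eq:d}
\EE\sum_i\alpha_i\nm{w_t^i-w_t}^2\le\EE\sum_i\alpha_i\nm{w_t^i-w_{t_0}}^2
=\EE\sum_i\alpha_i\,\EE_{t_0}\Bigl\lVert\sum_{s=t_0}^{t-1}\eta_sg_s^i\Bigr\rVert^2\le S_t^2G^2 .
\end{equation}
Here we used that $\alpha_i$ is known at time $t_0$, and then the triangle inequality for the conditional mean-square norm. Substituting into \eqref{eq:a} yields
\[
\Delta_{t+1}\le\bigl(1-\eta\mu(1+\rb)\bigr)\Delta_t+\bigl(\eta^2+\eta LS_t^2\bigr)G^2+2\eta\Gamma(\rt-\rb).
\]
By Assumption~\ref{as:eta}, $\eta^2+\eta LS_t^2\le\eta^2\bigl(1+(E-1)^2\bigr)\le\eta^2E^2$. This proves \eqref{eq:new}, and \eqref{eq:old} follows because $\rb$, $\Gamma$ and $\Delta_t$ are nonnegative. \qed

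\subsection{Proof of Corollary \ref{cor:rate}}

We first check Assumption~\ref{as:eta}. Let $k=t-t_0\le E-1$. As $\gamma\ge4$, we have $\eta_s\le2\eta_{s+1}$. Moreover $\mu\eta_s\eta_{s+1}=\eta_s-\eta_{s+1}$ and $\eta_{t_0}\le\frac1{4L}$. By Cauchy--Schwarz and telescoping,
\[
S_t^2\le2k\sum_{s=t_0}^{t-1}\eta_s\eta_{s+1}=2k^2\eta_{t_0}\eta_t\le\frac{k^2\eta_t}{2L}.
\]
With $n=t+\gamma$, $a=E^2G^2/\mu^2$ and $b=2\Gamma(\rt-\rb)/\mu$, inequality \eqref{eq:new} becomes
\begin{equation}\label{eq:rec}
n\Delta_{t+1}\le(n-1-\rb)\Delta_t+\frac an+b .
\end{equation}
Necessarily $b\ge0$, since otherwise $\Delta_{t+1}\le\Delta_t+a/n^2+b/n$ would force $\Delta_t\to-\infty$.

Put $r=\frac38\rb$ and $A=a/r+\gamma\Delta_0$. We show by induction that $\Delta_t\le A/(t+\gamma)+b/r$, which is clear for $t=0$. If $n\ge1+r$, then \eqref{eq:rec} and the induction hypothesis give
\[
n\Delta_{t+1}\le(n-1-r)\Bigl(\frac An+\frac br\Bigr)+\frac an+b\le(n-1)\Bigl(\frac An+\frac br\Bigr),
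\]
and the claim for $t+1$ follows from $(n-1)/n^2\le1/(n+1)$. If $n<1+r$, then $r>3$, so $\rb-n>\frac53r-1>r$. In this case \eqref{eq:rec} at step $t+1$, whose left side is nonnegative, gives $r\Delta_{t+1}\le a/(n+1)+b$, and the claim follows again.

Finally, $\EE F(w_T)-F^\star\le\frac L2\Delta_T$ by the smoothness of $F$. \qed

\subsection{Proof of Proposition \ref{prop:comm}}

Keep the notation of Appendix~\ref{app:main}. By Jensen's inequality and \eqref{eq:d}, $\EE\nm{w_t-w_{t_0}}^2\le S_t^2G^2$. Also $\nm{\nabla F_i(w_t^i)}\le G$ by Assumption~\ref{as:G}. We may therefore replace $w_t-\ws$ by $w_{t_0}-\ws$ in the inner product of \eqref{eq:a}, at a cost of $2\eta S_tG^2$. Inequalities \eqref{eq:b} and \eqref{eq:c} hold with $w_{t_0}$ in place of $w_t$, the latter because $\rho(t,\cdot)=\rho(t_0,\cdot)$. The same substitution as before gives
\[
\Delta_{t+1}\le(1-\eta\mu)\Delta_t-\eta\mu\rb\,\Delta_{t_0}+\bigl(\eta^2+2\eta S_t+\eta LS_t^2\bigr)G^2+2\eta\Gamma(\rt-\rb).
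\]
From $\nm{x+y}^2\le\frac83\nm x^2+\frac85\nm y^2$ we get $\Delta_{t_0}\ge\frac38\Delta_t-\frac35S_t^2G^2$. Insert this, and use $S_t\le2(E-1)\eta$, $\eta L\le\frac14$ and $\eta\mu\rb\le12$. The factor of $\Delta_t$ becomes the one in \eqref{eq:old}, and the factor of $\eta^2G^2$ is at most
\[
1+4(E-1)+\bigl(1+\tfrac{144}5\bigr)(E-1)^2\le32E^2 .
\]
This proves \eqref{eq:old}. \qed

\section{Additional results on the printed definitions}

The two examples below support Remark~\ref{rem:reading} and are not used in any proof. In both, $d=1$, $E=2$, $\mu=1$, the gradients are exact ($\sigma=0$), and the learning rate is a constant $\eta\le\frac1{4L}$.

\begin{example}[Averaging with $p$ between communications]\label{ex:p}
Take $F_1(w)=w^2/2$, $F_2(w)=16w^2$, $p=(\frac{30}{31},\frac1{31})$ and $w_0=1$. Aggregate with $\alpha=(0,1)$, which selects the client with the larger loss. Then $F(w)=w^2$, $\Gamma=0$ and $\rb=16$. All iterates lie in $(0,1]$, so we may take $L=G=32$.

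Consider the first step without aggregation. It starts from a common model $x$, where $x=1$ in our indexing and $x=1-32\eta$ if aggregation already occurs at step $0$, as in the displayed update rule of \citet{BCDN}. Averaging with $p$ gives $w_{t+1}=(1-2\eta)x$. Thus \eqref{eq:old} would read
\[
(1-2\eta)^2x^2\le(1-7\eta)x^2+2^{17}\eta^2,
\]
which is false for small $\eta$, since $x\ge\frac34$.
\end{example}

\begin{example}[Skew measured only at communications]\label{ex:rho}
In the framework of Section~\ref{sec:framework}, take
\[
F_1(w)=\tfrac12w^2-w,\qquad F_2(w)=w^2+w,\qquad F_3(w)=\tfrac12w^2,
\]
with $p=(\varepsilon,\varepsilon,1-2\varepsilon)$, $\alpha=(\frac{14}{29},\frac{15}{29},0)$, $L=2$, $\eta=\frac18$ and $w_0=0$. Then $\ws=0$ and $\Gamma=\frac34\varepsilon$. The clients move to $(\frac18,-\frac18,0)$ and then to $(\frac{15}{64},-\frac{14}{64},0)$, which aggregates to $0$. Every round therefore starts at $\ws$, and we may take $G=1$.

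The skew at communication times is $\rb=\rt=\frac{43}{116\,\Gamma}$, while $w_1=-\frac1{232}\ne\ws$. As $\varepsilon\to0$, the product $\rb\,\Gamma$ stays fixed and $\rb\to\infty$. The right side of \eqref{eq:old} at $t=1$ then tends to $-\infty$, whereas its left side is $0$. Some bound on $\eta_t\mu\rb$ is therefore necessary in Proposition~\ref{prop:comm}.
\end{example}

\end{document}
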